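# Exact Bearing-Based Localization Under Randomized Gossip on Networks of Quadratic or Cubic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many random pairwise contacts, each carrying a bounded number of reals, are needed to localize an infinitesimally bearing rigid network with at least two beacons. The known bounds for plain and accelerated gossip blow up near degenerate configurations. We give a protocol whose time does not depend on the configuration, assuming exact arithmetic and unrestricted local memory. If every $r$-hop neighborhood has $O(r^2)$ nodes and neighbors are chosen uniformly, all $n$ positions are found exactly, with probability at least $1-\epsilon$, in $\tilde O((nD+n^{5/3})\log(2/\epsilon))$ time slots, where $D$ is the diameter. For cubic growth the exponent $5/3$ becomes $17/9$. We also show that $5/3$ is optimal for exact localization in the plane by protocols with semialgebraic messages, even when $D=O(\sqrt n)$.

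## I. Introduction

In bearing-based localization, sensors recover their positions from the directions to their neighbors and the positions of a few beacons [2]. Le-Phan, Trinh and Nguyen [1] solved this problem in the gossip model of [3], in which one random pair of neighbors communicates per time slot. For a fixed step size in $(0,1)$, their bound on the $\epsilon$-convergence time has order $\lambda^{-1}\log(1/\epsilon)$, where $\lambda$ is the least eigenvalue of the follower block of the expected bearing Laplacian. They proposed faster convergence as a research direction.

Accelerated Kaczmarz and gossip methods [4], [5] reduce $\lambda^{-1}$ to at best $\sqrt{n/\lambda}$, which is still unbounded over the configurations of a fixed graph. Distributed conjugate gradients [6], [7], minimal-polynomial methods [8], and collecting all bearings at one node do not depend on $\lambda$. However, their worst-case guarantees are at least of order $n$ synchronous rounds, or $n^2$ slots. The faster distributed Laplacian solvers of [9] require scalar edge weights. Nested dissection is fast on parallel machines [10], and elimination has been used in sensor networks [11]. The difficulty is that an irregular sensor network must move large dense matrices over its own links.

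This paper makes two contributions.

1. Theorem 9 gives exact localization in $\tilde O(nD+n^{5/3})$ slots under quadratic growth, and in $\tilde O(nD+n^{17/9})$ slots under cubic growth, for uniform neighbor selection and constant failure probability. The growth conditions hold for bounded-range, bounded-density deployments in the plane and in space, respectively. To our knowledge, these are the first configuration-independent bounds for such networks that are subquadratic whenever $D\le n^{1-\Omega(1)}$.
2. Theorem 12 gives networks in $\mathbb R^2$, of quadratic growth and diameter $O(\sqrt n)$, on which every semialgebraic protocol with bounded messages needs $\Omega(n^{5/3})$ slots to localize exactly.

The rigidity hypothesis, the contact process and the order of the message size are those of [1]. The additional requirements are the growth condition and more memory and computation at each node.

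Section II states the model and the known tools. Section III contains the algorithm and both bounds. Section IV compares the guarantees on an example, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Network and Gossip Model

Let $G=(V,E)$ be a connected graph on $V=\{1,\dots,n\}$, with diameter $D$ and maximum degree $\Delta$. Node $i$ has position $p_i\in\mathbb R^d$. It knows its label, its neighbors, and the noise-free bearings $g_{ij}=(p_i-p_j)/\|p_i-p_j\|$. Put $\mathbf A_{ij}=\mathbf I_d-g_{ij}g_{ij}^\top$. Beacons know their positions, and the other nodes are followers.

**Assumption 1.** The network is infinitesimally bearing rigid, and nodes 1 and 2 are beacons.

Fix $x_i=p_i$ at the beacons. By [2], Assumption 1 implies that
$$\sum_{\{i,j\}\in E}\|\mathbf A_{ij}(x_i-x_j)\|^2 \tag{1}$$
has a positive definite Hessian in the follower variables. It vanishes at their true positions $p_f$.

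**Assumption 2.** For known constants $\Gamma$ and $\kappa\in[2,3]$, at most $\Gamma r^\kappa$ nodes lie within $r$ hops of any node, for all $r\ge1$.

In particular $\Delta\le\Gamma$. Implied constants may depend on $d$ and $\Gamma$, and $\tilde O$ also hides fixed powers of $\log n$. Set
$$B=n^{4(\kappa-1)/(3\kappa)},\qquad\text{so that}\qquad B\ge n^{\kappa/(\kappa+1)}\ge n^{2/3}.$$

In each slot, independently, a uniformly random node $i$ contacts a neighbor $j$ with probability $\mathrm P_{ij}$. Each of the two sends the other one message, computed before the contact. As in [1], we assume
$$\pi:=\min_{\{i,j\}\in E}(\mathrm P_{ij}+\mathrm P_{ji})/n>0.$$
Uniform neighbor selection gives $\pi^{-1}=O(n)$.

Our messages consist of $O(1)$ reals and $O(\log n)$-bit labels. Measured data undergo only exact arithmetic operations and zero tests, so several numbers are never packed into one. Local memory and computation are not charged.

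### B. Tools from Network Algorithms

In a synchronous *round*, each node sends one message to each neighbor. A *port* is an edge together with one of its endpoints, and it is located at that endpoint. For $S\subseteq V$, let $\partial S$ be the set of ports located in $S$ whose edges leave $S$.

A set $F$ of ports is *linked in $S$* if each ordered pair $a,b\in F$ can be assigned a random route from $a$ to $b$ inside $S$ such that
$$\frac1{|F|}\sum_{a,b\in F}\mathrm E[\text{number of traversals of }e]=\tilde O(1)$$
for every edge $e$. By symmetrizing, we take the route from $b$ to $a$ to be the reverse of the route from $a$ to $b$.

**Lemma 3** (known results). The following hold for connected multigraphs with $2\le N\le n$ nodes and $m=O(n)$ edges.

(a) [12] Any $q$ numbers can be announced to all nodes in $O(\text{diameter}+q)$ rounds.

(b) [13] Let $\rho\ge1$. Each node $v$ draws an exponential variable $h_v$ of mean $\rho$, and each node $u$ joins the $v$ maximizing $h_v-\mathrm{dist}(u,v)$. The parts are connected and have radius at most $\max h_v$. With probability at least $0.9$, $\max h_v=O(\rho\log N)$ and $O(m/\rho)$ edges join different parts.

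(c) [14] Suppose every bipartition of $S$ is crossed by at least $\Omega(1/\log n)$ times as many edges as the smaller of the numbers of ports of $F$ on its two sides. Then $F$ is linked in $S$.

(d) [15] There is a tree of node sets, of depth $O(\log n)$, whose root is the whole set, whose leaves are singletons, and in which children partition their parent, with the following property. For every non-leaf $S$, the set $F_S=\bigcup_{S'\text{ child of }S}\partial S'$ is linked in $S$.

The next lemma relates rounds to slots. Part (a) uses Awerbuch's synchronizer [16].

**Lemma 4.** (a) A protocol of $R$ rounds can be executed in $t$ slots, except with probability $n(4\Delta)^Re^{-\pi t/2}$.

(b) If $t\le nR/(8e\Delta)$, the contacts of the first $t$ slots can be executed in $R$ rounds, except with probability $n2^{-R}$.

*Proof.* (a) At a contact, each node sends its two latest messages for that neighbor. A node completes a round once it holds all its neighbors' messages for that round. Neighbors differ by at most one round, so two messages suffice.

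Node $i$ has completed round $r+1$ once each edge $\{i,j\}$ has been used after both endpoints completed round $r$. Unrolling this rule gives at most $n(2\Delta)^R$ edge sequences of length $R$. All nodes have finished once each of these has occurred as a subsequence of the contacts. A fixed sequence fails to occur with probability at most
$$\mathrm P(\mathrm{Bin}(t,\pi)<R)\le2^R(1-\pi/2)^t.$$

(b) A *chain* is a time-ordered sequence of contacts in which consecutive contacts share a node. Execute each contact in the round given by the length of the longest chain ending with it. Each edge has probability at most $2/n$ per slot. Hence a chain of length $R$ exists with probability at most $n(2\Delta)^R\binom tR(2/n)^R\le n2^{-R}$. ∎

### C. Problem Formulation

Let $\hat p_f(t)$ denote the followers' estimates. The $\epsilon$-convergence time of [1] is
$$T(\epsilon)=\sup_{\hat p_f(0)\ne p_f}\inf\Big\{t:\mathrm P\Big(\frac{\|\hat p_f(t)-p_f\|}{\|\hat p_f(0)-p_f\|}\ge\epsilon\Big)\le\epsilon\Big\}.$$
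Define the *exact localization time* $T_{\rm ex}(\epsilon)$ in the same way, using the event $\hat p_f(t)\ne p_f$. Then $T(\epsilon)\le T_{\rm ex}(\epsilon)$.

**Problem.** *Under Assumptions 1 and 2, make $T_{\rm ex}(\epsilon)$ as small as possible, uniformly over the configuration $p$.*

## III. Main Results

We first describe the algorithm and show how the network carries its traffic. We then bound its time and prove the lower bound.

### A. Localization Algorithm

The algorithm is a nested dissection of (1). The dissection follows Lemma 3(d), so that every large matrix arises in a part of the network with enough bandwidth to process it.

Call a follower in $S$ *exposed* if it has a neighbor outside $S$, and *interior* otherwise. Let $\mathcal E_S$ be the sum of the terms of (1) inside $S$, minimized over the interior followers. It is a quadratic function of the exposed positions $y$, with $O(|\partial S|^2+1)$ coefficients.

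Suppose $S$ is partitioned into children. Add their functions $\mathcal E_{S'}$ and the terms of (1) joining different children. The sum has the form
$$x^\top M_Sx+2x^\top N_S\bar y+\bar y^\top C_S\bar y,\qquad \bar y=(y^\top,1)^\top,$$
where $x$ lists the followers that are interior to $S$ but exposed in a child.

**Lemma 5.** The matrix $M_S$ is positive definite, and
$$\mathcal E_S(y)=\bar y^\top(C_S-N_S^\top M_S^{-1}N_S)\bar y. \tag{2}$$
If $y$ consists of true positions, then so does
$$x=-M_S^{-1}N_S\bar y. \tag{3}$$

*Proof.* All edges at interior followers of $S$ lie inside $S$. Their matrix is therefore a principal submatrix of the positive definite matrix of (1), and $M_S$ is a Schur complement of that submatrix. Completing the square gives (2), with unique minimizer (3). The true positions give the value zero, so they are the minimizer. ∎

The nodes first learn $n$ and a factor-two estimate of $D$ from a breadth-first tree rooted at node 1, in $O(D)$ rounds. They then repeat the following *attempt* on a fixed timetable.

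1. Partition $V$ into *cells*. Each node learns all edges, bearings and beacon positions in its cell. The edges between cells are announced, together with their bearings and the positions of any beacon endpoints.
2. Each node applies Lemma 3(d), by the same deterministic rule, to the graph with contracted cells. This gives a common tree of *clusters* whose leaves are the cells.
3. Compute (2) level by level, from the cells upward.
4. Compute (3) from the root downward, announcing the results at each level. Each node then minimizes over the interior of its own cell.

### B. Decomposition and Routing

**Lemma 6.** With probability at least $0.9$, Steps 1 and 2 finish in $\tilde O(D+B)$ rounds with the following outcome.

(a) There are $O(B)$ edges between cells.

(b) For each non-leaf cluster $S$, the set $F_S$ is linked in $S$ in the original graph. Every node knows the expected lengths of the routes.

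(c) For each such $S$, $|F_S|^{4/3}=\tilde O(B)$.

Otherwise all nodes abandon the attempt.

*Proof.* (a) Apply Lemma 3(b) with $\rho=n^{1/(\kappa+1)}$. Passing on the best value seen computes the partition in $O(\rho\log n)$ rounds. The two bounds of Lemma 3(b) are checked over the breadth-first tree. If they hold, each part has $\tilde O(\rho^\kappa)=\tilde O(B)$ nodes, and $O(B)$ edges are cut. Each part then shares all its data internally in $\tilde O(B)$ rounds.

Next we refine the parts by a standard well-linked decomposition (cf. [15]), which needs no communication. Let $L=\log_2(2|E|)$. Split a part whenever some bipartition divides its $b$ ports as $b_1\le b_2$ and cuts $q<b_1/(8L)$ edges. For $\phi(b)=b(L+\log_2b)$, the inequalities $b_1+q\le b/\sqrt2$ and $b_2+q\le b$ give
$$\phi(b_1+q)+\phi(b_2+q)\le\phi(b)+4qL-b_1/2\le\phi(b).$$
Since $Lb\le\phi(b)\le2Lb$, the total number of ports at most doubles. The final parts are the cells.

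(b) By Lemma 3(c), $\partial C$ is linked in each cell $C$. For each $a\in\partial C$, announce the expected length of the route from $a$ to a uniform port of $C$.

Lift each route of the contracted graph as follows. Whenever it must pass from port $a$ to port $b$ within a cell, including its first and last cells, it goes through an independent uniform port of that cell. Give every route of $F_S$ weight $1/|F_S|$. Each port then serves as such an $a$ or $b$ with total expected weight $\tilde O(1)$. Thus each edge inside a cell receives weight $\tilde O(1)$, as required. The expected lengths follow from the announced numbers by linearity.

(c) Subgraphs inherit Assumption 2. Consider a connected subgraph with $N\ge2$ nodes, and apply Lemma 3(b) with $\rho=cN^{1/\kappa}/\log N$ for a small constant $c$. It shows that deleting $\tilde O(N^{1-1/\kappa})$ edges leaves components of at most $N/2$ nodes. If $\rho<1$, then $N$ is bounded and we delete all edges.

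Starting from $G$, repeat this on the component holding more than half of $F_S$, as long as there is one with at least two nodes. In total $\tilde O(n^{1-1/\kappa})$ edges are deleted. If a single node ends up with more than half of $F_S$, then $|F_S|\le2\Delta$. Otherwise at least half of the ordered pairs are separated, so the routes put weight at least $|F_S|/2$ on deleted edges. By (b), $|F_S|=\tilde O(n^{1-1/\kappa})$. ∎

Linkedness limits congestion, but routes can still be long. Call $a\in F_S$ *good for $S$* if the route from $a$ to a uniform port of $F_S$ has expected length at most $B$, and *bad* otherwise. These expected lengths sum to $\tilde O(|S|)$, so $S$ has $\tilde O(|S|/B)$ bad ports.

If more than half of $F_S$ is bad, declare all of $F_S$ bad. All ports of a cell count as good for that cell. Summing over the levels gives
$$\#\{(S,a):a\text{ is bad for }S\}=\tilde O(n/B)=\tilde O(\sqrt B). \tag{4}$$
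Every node can determine which ports are good.

The next lemma uses random intermediate destinations and random delays, as in [17].

**Lemma 7.** Suppose that, in every non-leaf cluster, each good port is the source and the destination of $\tilde O(B)$ numbers exchanged with good ports of that cluster. For any fixed $c$, all numbers are delivered in $\tilde O(B)$ rounds with probability at least $1-n^{-c}$.

*Proof.* Send $O(\log n)$ independent copies of each number. Each copy travels through a uniform port of $F_S$ and is dropped after $4B$ hops. Its route has expected length at most $2B$, so it arrives with probability at least $1/2$.

By flow decomposition, the routes in the contracted graph and in the cells can be drawn from lists of polynomial size. The nodes concerned know these lists, so a header of $O(\log n)$ bits suffices.

An edge lies in $O(\log n)$ clusters. By linkedness, its expected total load is at most some known integer $Q=\tilde O(B)$. Each copy waits an independent uniform number of phases in $\{1,\dots,Q\}$ and then moves one hop per phase. The load of a given edge in a given phase is a sum of independent indicators with mean at most one. By the Chernoff and union bounds, all these loads are $O(\log n)$ with the required probability. Hence $Q+\lceil4B\rceil$ phases of $O(\log n)$ rounds suffice. ∎

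### C. Convergence Time

The following lemma combines three-dimensional matrix multiplication [18] with the Krylov and Hankel technique of [19].

**Lemma 8.** Let $S$ be a non-leaf cluster with good ports, and let $s=|F_S|$. Store matrices of order $O(s)$ with $O(1)$ rows per good port. A product takes two calls of Lemma 7. The inverse of a positive definite matrix takes $O(\log n)$ calls, almost surely.

*Proof.* There are at least $s/2$ good ports. Index $q^3=\Theta(s)$ of them by triples, and cut each matrix into $q\times q$ blocks. Port $(i,j,k)$ receives block $(i,j)$ of the first factor and block $(j,k)$ of the second. It returns the entries of their product to the row owners, who add them. Each port sends and receives $O(s^{4/3})=\tilde O(B)$ numbers.

Now let $M$ be positive definite of order $N$. Draw a diagonal matrix $\Lambda$ and a vector $v$ with independent entries uniform in $[1,2]$, and put
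$$K=[v,\ \Lambda Mv,\ \dots,\ (\Lambda M)^{N-1}v].$$
Repeated squaring computes $K$ with $O(\log n)$ products.

The polynomial $\det K$ in $(\Lambda,v)$ is not identically zero. To see this, take $\Lambda=\mathrm{diag}(h,h^2,\dots,h^N)$ with $0<h<1$. By the min–max principle, the $j$-th largest eigenvalue of $\Lambda^{1/2}M\Lambda^{1/2}$ lies in $[h^j\lambda_{\min}(M),h^j\lambda_{\max}(M)]$. For small $h$, the similar matrix $\Lambda M$ therefore has distinct eigenvalues and a cyclic vector.

Thus $K$ is almost surely invertible, and
$$M^{-1}=KH^{-1}K^\top,\qquad H=K^\top MK.$$
The entry $H_{ij}=v^\top M(\Lambda M)^{i+j-2}v$ depends only on $i+j$. The first and last columns of $H$ therefore determine it, and they can be sent to all good ports with load $O(s)$. Each port inverts $H$ locally, and two more products give $M^{-1}$. ∎

**Theorem 9.** Under Assumptions 1 and 2, for every configuration and every $0<\epsilon<1$, the algorithm satisfies
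$$T(\epsilon)\le T_{\rm ex}(\epsilon)=\tilde O\Big(\pi^{-1}\big(D+n^{4(\kappa-1)/(3\kappa)}\big)\log\frac2\epsilon\Big).$$
Suppose also that another protocol runs on the same contacts and supplies the estimates of followers not yet localized. Then $T(\epsilon)$ is also at most the $\epsilon$-convergence time of that protocol.

*Proof.* Consider an attempt in which Lemma 6 succeeds. Every node of a cell $C$ can compute $\mathcal E_C$. In Step 3, a child $S'$ with $b=|\partial S'|$ must pass $O(b^2)$ coefficients to its parent $S$. There are two cases.

*At least half of $\partial S'$ is good for both $S'$ and $S$.* These ports act as relays and carry $O(b)$ coefficients each. One call of Lemma 7 in $S'$ brings the coefficients to the relays, unless $S'$ is a cell and they already have them. One call in $S$ delivers them to the row owners.

*More than half of $\partial S'$ is bad for $S'$ or for $S$.* Announce the coefficients to the whole network. Each pair counted in (4) is involved for at most two children. Over all children in this case, therefore,
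$$\sum b^2\le\Big(\sum b\Big)^2=\tilde O(B).$$
By Lemma 3(a), the announcements take $\tilde O(D+B)$ rounds per level.

A cluster with good ports evaluates (2) and $M_S^{-1}N_S$ by Lemma 8. If a cluster has no good ports, all its children fall under the second case, and every node does that cluster's computation locally. The clusters of one level work simultaneously.

In Step 4, the vector $y$ has already been announced, so the row owners evaluate (3) locally. By Lemma 6(a), only $O(B)$ positions are announced. By Lemma 5, all of them are exact, as are those then found inside the cells.

An attempt thus takes $\tilde O(D+B)$ rounds and makes $O(\log^2n)$ calls of Lemma 7. It succeeds with probability at least $1/2$. A node that lacks an input, or meets a singular $H$, produces nothing that depends on it. Hence a failed attempt never produces a wrong position, and a follower keeps any position it obtains.

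The first $\lceil\log_2(2/\epsilon)\rceil$ attempts take $R=\tilde O((D+B)\log(2/\epsilon))$ rounds. They all fail with probability at most $\epsilon/2$. By Lemma 4(a), these rounds finish within
$$\big\lceil2\pi^{-1}\big(R\ln(4\Delta)+\ln(2n/\epsilon)\big)\big\rceil$$
slots, except with probability $\epsilon/2$. This proves the bound. The last claim holds because replacing an estimate by the true position never increases the error. ∎

### D. Lower Bound

Call a protocol *semialgebraic* if, for each fixed contact sequence and each fixed value of its random choices, every transmitted number and every estimate is a semialgebraic function of the node's measurements and received numbers. The dependence on the random choices must be measurable. This class permits arithmetic, comparisons and roots of polynomials, and the nodes may know the whole graph. It contains the protocol of [1] and that of Theorem 9.

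We begin with a two-party bound. Abelson [20] bounded communication by the rank of a mixed Hessian of the output. Luo and Tsitsiklis [21] obtained a quadratic bound for matrix inversion for a restricted class of protocols. Here we use the mixed Hessian of the logarithm of the determinant.

We need Rosenlicht's unit theorem [22]: on a product of two irreducible varieties over an algebraically closed field, every invertible regular function is a product of invertible regular functions on the factors.

**Lemma 10.** Consider a square linear system whose coefficients and right-hand side are real polynomials in $\theta=(X,Y,Z)\in\mathbb C^N$, with determinant $\delta\not\equiv0$. Suppose the set of $\theta$ for which the system is both singular and solvable has dimension at most $N-2$.

Alice holds $(X,Z)$ and Bob holds $(Y,Z)$. They exchange $r$ reals in a fixed order, and each coordinate of the solution is then output by a prescribed party. Messages and outputs are semialgebraic functions of that party's input and the earlier messages. If the outputs are correct on a nonempty open subset of $\mathbb R^N$, then
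$$r\ge\operatorname{rank}\Big[\frac{\partial^2\log\delta}{\partial X_i\,\partial Y_j}\Big]$$
at every point where $\delta\neq0$.

*Proof.* Shrink the open set to a ball on which all messages and outputs are analytic. They are then algebraic functions of $\theta$, which we regard as elements of an algebraic closure $\Omega$ of $\mathbb C(\theta)$. Each is algebraic over the field generated by its owner's input and the earlier messages. Indeed, appending it to those functions does not raise the dimension of their image, and that dimension is their transcendence degree.

Let $\mathcal K\subset\Omega$ be the algebraic closure of the field generated over $\mathbb C$ by $Z$ and the messages. Let $\mathcal A$ be generated over $\mathcal K$ by $X$ and Alice's outputs, and $\mathcal B$ by $Y$ and Bob's outputs. Write $k,a,b$ for the transcendence degrees of $\mathcal K/\mathbb C$, $\mathcal A/\mathcal K$ and $\mathcal B/\mathcal K$. The ring $\mathcal R=\mathcal A\otimes_{\mathcal K}\mathcal B$ is a domain. It is a localization of the coordinate ring of a product of irreducible varieties of dimensions $a$ and $b$.

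*Claim.* Let $\mathcal F$ be the residue field of a prime of $\mathcal R$, and let $\theta'$ be the image of $\theta$ in it. Then $\mathcal F$ is algebraic over $\mathbb C(\theta')$.

Both $\mathcal A$ and $\mathcal B$ embed in $\mathcal F$ over $\mathcal K$. Each message therefore remains algebraic over the image of its owner's input and the earlier messages. By induction along the conversation, all messages are algebraic over $\mathbb C(\theta')$. So are $\mathcal K$ and the images of the outputs, which proves the claim.

For the zero prime, the claim gives $k+a+b\le N$. The compositum $\mathcal A\mathcal B\subset\Omega$ contains $\theta$, so equality holds. The multiplication map $\mathcal R\to\Omega$ is then injective, since a nonzero kernel would lower the transcendence degree. Consequently the outputs solve the linear system in $\mathcal R$.

Suppose $\delta$ is not a unit of $\mathcal R$. By Krull's principal ideal theorem, it lies in a prime of height one, whose residue field has transcendence degree $N-1$ over $\mathbb C$. By the claim, so does $\mathbb C(\theta')$. But the system at $\theta'$ is singular and solvable, which contradicts the hypothesis. Thus $\delta$ is a unit, and it is invertible on a product of dense open subsets of the two varieties. Rosenlicht's theorem gives $\delta=fg$ with $f\in\mathcal A$ and $g\in\mathcal B$.

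Take $\mathcal K$-derivations $\mathsf D$ of $\mathcal A$ and $\mathsf D'$ of $\mathcal B$, each extended by zero on the other factor. Then
$$0=\mathsf D(\mathsf D'\delta/\delta)=\sum_{i,j}\frac{\partial^2\log\delta}{\partial X_i\partial Y_j}\,\mathsf DX_i\,\mathsf D'Y_j.$$
The vectors $\mathsf DX$ and $\mathsf D'Y$ span spaces of dimensions $a$ and $b$. Writing $|X|$ for the number of variables in $X$, the generic rank is therefore at most
$$(|X|-a)+(|Y|-b)=k-|Z|\le r.$$
The rank at a point does not exceed the generic rank. ∎

We now construct the network. Let $\sigma\ge4$ be even, and put $s=\sigma^2$, $\ell=\sigma^3$ and $W=\sigma^4$. The graph $G_\sigma$ has three parts.

- **Grids.** Take two grid graphs with nodes $u(a,t)$ and $v(a,t)$, where $0\le a\le s$ and $0\le t\le W$. Glue their left and right end squares by $u(a,b)=v(b,a)$ and $u(a,W-b)=v(b,W-a)$ for $0\le a,b\le s$. Call the edges $u(a,t)u(a,t+1)$ and $v(a,t)v(a+1,t)$ *vertical*, and the other grid edges *horizontal*. These names agree on the glued squares.
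- **Spine.** Add nodes $z_0,\dots,z_W$, joining those whose indices differ by one or two. The beacons are $z_0$ and $z_1$. Add a horizontal edge $z_tu(0,t)$ for $t<W-s$, and a vertical edge $z_tv(0,t)$ for $t>s$.
- **Bridges.** For $1\le j\le\sigma-2$, add a node adjacent to $u(s,j\ell)$ and $u(0,(j+1)\ell)$.

The vertical grid edges form disjoint paths covering the grid nodes, and each path is attached to the spine by exactly one vertical edge. The same holds for the horizontal edges.

The *layer* of a grid or spine node is its index $t$, clamped to $[s,W-s]$. Bridge $j$ has layer $j\ell$. Layers change by at most two along every edge, except for one *long* edge at each bridge.

Write $p_i=(x_i,y_i)$. For almost every configuration, the bearing of each edge $e=\{i,j\}\neq\{z_0,z_1\}$ gives a slope $m_e$ and an equation
$$\begin{aligned}x_i-x_j&=m_e(y_i-y_j)&&\text{if $e$ is vertical},\\ y_i-y_j&=m_e(x_i-x_j)&&\text{otherwise}.\end{aligned}\tag{5}$$
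Let $X$ list the slopes of the horizontal grid edges in the left square, and $Y$ those of the vertical grid edges in the right square. Let $Z$ list the other slopes and the beacon coordinates.

**Lemma 11.** (a) The graph $G_\sigma$ has $n=\Theta(\sigma^6)$ nodes and diameter $O(\sqrt n)$. It satisfies Assumption 2 with $\kappa=2$ and an absolute constant $\Gamma$.

(b) Almost every configuration of $G_\sigma$ in $\mathbb R^2$ is infinitesimally bearing rigid.

(c) System (5) is square, and its singular solvable instances have codimension at least two.

(d) The matrix in Lemma 10 has rank $s^2$ at some point where $\delta\ne0$.

*Proof.* (a) The node count is immediate. Every node is within $O(\ell)$ hops of a bridge, and consecutive bridges are within $s+2$ hops. So the diameter is $O(\sigma^3)$.

Put $t'=\min\{t,W-t\}$. Map $u(a,t)$ and $v(a,t)$ to $(\min\{a,t'\},\max\{a,t'\})$, and map $z_t$ to $(0,t')$. This map respects the gluing, has bounded fibers, and moves by at most two along an edge. Its image lies in a strip of width $s$. Without the bridges, an $r$-ball therefore has $O(r\min\{r,s\})$ nodes.

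A path between bridges $j$ and $j'$ that avoids the other bridges has length at least $s|j-j'|/2$. This follows from the map above if the path joins grid nodes in the same layer, and from the layers otherwise. By concatenation, the bound holds for all paths. An $r$-ball thus contains $O(1+r/s)$ bridges and is covered by $O(1+r/s)$ bridge-free balls and these bridges. It has $O(r^2)$ nodes.

(b) Assign to each grid node the two edges leading toward the spine along its two paths, and to each bridge its two edges. All non-spine edges are assigned exactly once, so $|E|=2n-3$.

We show that any $q\ge2$ nodes span at most $2q-3$ edges. This holds for any simple graph that can be dismantled by repeatedly deleting a node of degree at most two. In particular it holds within the spine. If the set contains at least two spine nodes, each other node adds at most its two assigned edges. If it contains at most one, dismantle it by deleting the bridges, then the spine node, and then the grid nodes in increasing order of $a+t'$.

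Thus $G_\sigma$ is a Laman graph, and Laman graphs are infinitesimally bearing rigid in almost every configuration [23].

(c) There are $2n-4$ equations and $2n-4$ unknowns. Call a complex slope vector *stressed* if some nonzero linear combination of the equations vanishes identically, including the beacon terms. Take a connected component of the support of this combination, with $q$ nodes and $h\le2q-3$ edges.

Orient each edge, and multiply its coefficient vector $(1,-m_e)$ or $(-m_e,1)$ by its weight in the combination. The result is a $\mathbb C^2$-valued circulation. These circulations form a space of dimension $2(h-q+1)$. The circulation determines the $h$ slopes, and scaling it does not change them. Those slopes thus lie in a set of dimension at most $2(h-q+1)-1\le h-2$. There are finitely many supports, so stressed vectors have codimension at least two.

Now take an unstressed vector on the hypersurface $\delta=0$, which is proper by (b). A left null vector of the system gives a nontrivial linear condition on the beacon coordinates that is necessary for solvability. These instances also have codimension at least two.

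(d) Set all horizontal and vertical slopes outside $X$ and $Y$ to zero. Give distinct slopes to the two edges of each bridge, and to the two edges joining each spine follower to its predecessors. The spine and the bridges then contribute a nonzero constant factor to $\delta$.

In the homogeneous system, the spine coordinates vanish. The $x$-coordinate of $u(a,t)$ equals a constant $\xi_a$ for $t\le W-s$. The $y$-coordinate of $v(b,t)$ equals a constant $\eta_b$ for $t\ge s$. Eliminating all other grid coordinates along their paths, with pivots $\pm1$, leaves
$$\eta=X\nabla\xi,\qquad \xi=Y\nabla\eta.$$
Here $X$ and $Y$ are arranged as $(s+1)\times s$ matrices, and $\nabla:\mathbb C^{s+1}\to\mathbb C^s$ takes consecutive differences. Hence
$$\delta=\text{const}\cdot\det\big(\mathbf I_s-(\nabla X)(\nabla Y)\big).$$
At $X=Y=0$, the mixed Hessian of $\log\delta$ is the bilinear form $-\operatorname{tr}((\nabla X)(\nabla Y))$. It has rank $s^2$ because $\nabla$ is onto. ∎

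The last step is the moving-cut simulation of [24].

**Theorem 12.** There is an absolute constant $c>0$ with the following property. Fix $w\ge1$, and let $\sigma$ be even and sufficiently large. For any probabilities $\mathrm P_{ij}$ on $G_\sigma$, and any semialgebraic protocol with at most $w$ reals per message,
$$T_{\rm ex}(1/2)\ge c\,n^{5/3}/w$$
for almost every configuration in $\mathbb R^2$.

*Proof.* Let $R=\lfloor s^2/(8w)\rfloor$ and $t\le nR/(8e\Delta)$, and set the initial estimates to zero. Fix the random choices and a sequence of $t$ contacts that can be executed in $R$ rounds. The configurations localized exactly at slot $t$ form a semialgebraic set. We show that it has measure zero.

Otherwise it contains a ball of rigid configurations on which all slopes are defined. Shrink the ball so that each bearing is a fixed semialgebraic function of its slope, or of the beacon positions for the edge $z_0z_1$. The map $p\mapsto(X,Y,Z)\in\mathbb R^{2n}$ is continuous and injective on this ball, so its image is open.

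Only nodes in layer $s$ observe $X$, and only nodes in layer $W-s$ observe $Y$. After round $r$, Alice maintains the states of all nodes in layers below $W-s-2r$. Bob maintains those in layers above $s+2r$. These sets cover the network for $r\le R$, because $4R<W-2s$.

To advance one round, each party can compute all the messages it needs, except one arriving over a long edge that crosses its boundary. At most one long edge crosses each boundary, and the other party can supply that message. They therefore solve (5) on an open set by exchanging at most $2wR<s^2$ reals. This contradicts Lemmas 10 and 11.

By Fubini's theorem and Lemma 4(b), for almost every configuration the probability of exact localization at any given such slot $t$ is at most $n2^{-R}<1/2$. Finally, $\Delta\le6$ and $s^2=\Theta(n^{2/3})$. ∎

**Remark 13.** With exactly two beacons, the term $nD$ is also necessary, on every sufficiently large graph satisfying Assumption 2. Some follower is at least $(D-1)/4$ hops from both beacons. Until information from a beacon reaches it, its estimate is unchanged by translating the network, so it is exact for at most one translate. Since $D\ge(n/\Gamma)^{1/\kappa}$, Lemma 4(b) gives $T_{\rm ex}(1/2)=\Omega(nD)$ for almost every configuration.

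## IV. Example

Consider rigid networks in the plane with edges of length at most one, mutual distances bounded below, and $D=O(\sqrt n)$. Assumption 2 holds with $\kappa=2$. Let neighbors be selected uniformly, and let the only beacons be the adjacent nodes 1 and 2.

Take $x_i=p_i-p_1$ at the followers and $x_i=0$ at the beacons. By packing, $\|x\|^2=\Omega(n^2)$. Only the edges at node 2 contribute to the quadratic form of the expected Laplacian, and they contribute $O(1/n)$. Hence $\lambda=O(n^{-3})$, even in the most favorable configuration. For constant $\epsilon$, the guarantees compare as follows.

| Method | Size of the guaranteed bound, in slots | Independent of $p$ |
|---|---|---|
| Randomized gossip [1] | $\Omega(n^3)$ | no |
| Accelerated gossip [4], [5] | $\Omega(n^2)$ | no |
| Finite termination [6]–[8], or collection at one node | $\Omega(n^2)$ | yes |
| Theorem 9 | $\tilde O(n^{5/3})$ | yes |

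With distant beacons and a well-conditioned configuration, the accelerated bound can be the smallest. The last claim of Theorem 9 retains that bound.

## V. Conclusion

On networks of quadratic growth, uniform gossip contacts with bounded messages suffice for exact localization in $\tilde O(nD+n^{5/3})$ slots, whatever the rigid configuration. For exact localization in the plane by semialgebraic protocols, both terms are necessary up to logarithmic factors. The algorithm needs substantial local memory and a fixed graph, and its behavior under rounding or measurement noise is not analyzed here. It remains open whether $17/9$ is optimal for cubic growth, and whether the lower bound extends to approximate localization.
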